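\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\Online}{\mathcal A^{\rm Online}}
\newcommand{\Query}{\mathcal A^{\rm SQ}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Efficient Private Classification and Online Prediction\\ Have Only Trivial Closure Properties}
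\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Beimel, Moran, and Stemmer proved that every boolean aggregate $G(\cH_1,\ldots,\cH_k)$ of online learnable, or privately learnable, classes is again learnable. We determine what remains of this theorem when learners must run in polynomial time or be locally private. For classes that contain the constants, the set of rules $G$ with an efficiently learnable aggregate is closed under negating the output and fixing inputs. We show that there is no other constraint: for each fixed $k$, \emph{every} nonempty set of rules with these two properties occurs. For polynomial time this assumes one-way functions. For local privacy it is unconditional, and the excluded rules need exponentially many examples.

More generally, one can assign an arbitrary learning problem to each rule, and construct classes whose aggregates have exactly the assigned difficulty, subject to the same two constraints. For example, under cryptographic assumptions, all aggregates can be efficiently online learnable while exactly one, up to negation, has no efficient private learner.
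\end{abstract}

\section{Introduction}

Let $\cH_1,\ldots,\cH_k$ be classes of boolean functions on a common domain. A \emph{rule} is a function $G:\{0,1\}^k\to\{0,1\}$, and its \emph{aggregate} is the class
\[G(\cH_1,\ldots,\cH_k)=\{G(h_1,\ldots,h_k):h_i\in\cH_i\}.\]
Alon, Beimel, Moran, and Stemmer~\cite{ABMS} showed that, for constant $k$, passing to an aggregate increases the online mistake bound and the private sample complexity only mildly. We study two natural ways of strengthening their theorems.

\paragraph{Closure in Polynomial Time.}
The learners of~\cite{ABMS} are inefficient, even if each $\cH_i$ has an efficient learner. The private one, for instance, searches through all labelings that $\cH_i$ induces on the sample.

An efficient closure theorem could take many forms, and a counterexample for one rule would leave most of them standing. Perhaps some rules are always easier than others. Perhaps efficient learners for $\cH_1\land\cH_2$ and $\cH_1\oplus\cH_2$ yield one for $\cH_1\lor\cH_2$, since $h_1\lor h_2$ is the disjoint union of $h_1\land h_2$ and $h_1\oplus h_2$. Perhaps a class is closed under all rules once it is closed under those with ten inputs. The following question covers such statements.

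\begin{question}\label{q:time}
For which sets $\cG$ of rules are there classes $\cH_1,\ldots,\cH_k$ such that $G(\cH_1,\ldots,\cH_k)$ is efficiently learnable precisely when $G\in\cG$?
\end{question}

\paragraph{Closure Without a Trusted Curator.}
The private learner of~\cite{ABMS} holds the whole sample. In the \emph{local} model~\cite{KLNRS}, each person randomizes her example before handing it over. Here the question is meaningful even for learners with unlimited time.

\begin{question}\label{q:local}
For which sets $\cG$ are there classes whose aggregate is locally learnable from polynomially many examples precisely when $G\in\cG$?
\end{question}

We answer both questions for every fixed $k$, for classes that contain the two constant functions. The answer is the same for both: all sets occur, except those excluded for trivial reasons.

\paragraph{Earlier Work.}
Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM} improved the dependence on $k$ in the online closure theorem. Karni and Tsfadia~\cite{KT} improved it for proper private learners. Neither result provides efficient or local learners. Kearns, Li, and Valiant~\cite{KLV} proved efficient closure under OR with the extra hypothesis that one class is learnable from negative examples alone.

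On the negative side, intersections of a growing number of halfspaces are cryptographically hard to learn~\cite{KS,DV}. The closest published result that we know for constant $k$ is due to Bun and Juvekar~\cite{BJ}. They show that intersecting two classes can increase the sign rank exponentially, which rules out learning by an embedding into low-dimensional halfspaces. These results make a particular aggregate hard. To answer our questions one must also keep the other aggregates easy, and most of this paper is devoted to that task.

\paragraph{Organization.}
Section~\ref{sec:main} states the results and outlines the proofs, and Section~\ref{sec:prel} fixes the models. Section~\ref{sec:decode} develops a decoding algorithm, which Section~\ref{sec:masked} turns into learners. Section~\ref{sec:construct} constructs the classes.

\section{Main Results and Techniques}\label{sec:main}

Throughout, $k$ is a constant. A \emph{model} is one of five notions of polynomial-time, distribution-free learning: online, PAC, pure private, approximate private, and statistical query (SQ). A class is \emph{explicit} if its members have short names and can be evaluated from them in polynomial time. Section~\ref{sec:prel} gives the definitions.

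A \emph{restriction} of a rule $G$ is obtained by fixing zero or more inputs to constants; we still regard it as a rule with $k$ inputs. Write $F\preceq G$ if $F$ or $\lnot F$ is a restriction of $G$. A set $\cG$ of rules is \emph{hereditary} if it is nonempty and $F\preceq G\in\cG$ implies $F\in\cG$.

\begin{theorem}[A Characterization of Efficient Closure]\label{thm:char}
Fix a model in which some explicit class is not efficiently learnable. The following are equivalent for a set $\cG$ of rules.
\begin{enumerate}
\item $\cG$ is hereditary.
\item There are explicit classes $\cH_1,\ldots,\cH_k$, each containing both constant functions, such that $G(\cH_1,\ldots,\cH_k)$ is efficiently learnable if and only if $G\in\cG$.
\end{enumerate}
Moreover, the aggregates of the rules in $\cG$ can be made efficiently learnable in all five models at once.
\end{theorem}

The hypothesis is necessary, because aggregates of explicit classes are explicit. It holds unconditionally for SQ learning, and in all five models if one-way functions exist. For $k=2$, there are five rules up to negation that depend on both inputs. The theorem says that, with $\cH_1$ and $\cH_2$ easy, each of the $32$ ways of declaring these rules easy or hard occurs.

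\begin{theorem}[A Characterization of Local Closure]\label{thm:local}
For every hereditary $\cG$ there are explicit classes $\cH_1,\ldots,\cH_k$, containing the constants and with examples of $\poly(n)$ bits, such that the following holds. If $G\in\cG$, then $G(\cH_1,\ldots,\cH_k)$ has a polynomial-time locally private learner. If $G\notin\cG$, then every $1$-locally private learner for it with error $1/4$ needs $2^{\Omega(n)}$ examples.
\end{theorem}

Both theorems follow from a construction that controls each aggregate exactly. Let $\cF$ be the set of nonconstant rules with $F(0,\ldots,0)=0$. It contains one rule from each nonconstant pair $\{F,\lnot F\}$.

\begin{theorem}[Prescribing the Difficulty of Every Aggregate]\label{thm:prescribe}
Assign to every $F\in\cF$ an explicit class $\cC_F$, all on the same domain. There are explicit classes $\cH_1,\ldots,\cH_k$, containing the constants, such that for every rule $G$ and in each of the five models,
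\[
G(\cH_1,\ldots,\cH_k)\text{ is efficiently learnable}
\iff
\cC_F\text{ is efficiently learnable for all }F\in\cF\text{ with }F\preceq G.
\]
\end{theorem}

In particular, an aggregate can be hard purely because of the privacy requirement.

\begin{corollary}[Losing One Kind of Learnability]\label{cor:one}
Let $G$ depend on all its $k\ge2$ inputs. There are classes for which every rule other than $G$ and $\lnot G$ has an aggregate that is efficiently learnable in all five models, while $G(\cH_1,\ldots,\cH_k)$ has any chosen one of the following properties.
\begin{enumerate}
\item It has efficient online and pure private learners, but local learning needs $2^{\Omega(n)}$ examples.
\item It has an efficient pure private learner but no efficient online learner, if one-way functions exist.
\item It has an efficient online learner but no efficient private learner, under the assumptions of~\cite{BCD}.
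\end{enumerate}
\end{corollary}

The construction also applies when all $k$ functions come from a single class. It shows that closure under all rules with fewer than $k$ inputs says nothing about rules with $k$ inputs.

\begin{theorem}[Aggregating a Single Class]\label{thm:single}
Let $\mathcal B$ be a set of rules that depend on all $k$ inputs, closed under permuting the inputs and negating the output. For every explicit class $\cC$ there is an explicit class $\cH$ with the following properties in each of the five models. If $G\notin\mathcal B$, then $G(\cH,\ldots,\cH)$ is efficiently learnable. If $G\in\mathcal B$, then it is efficiently learnable if and only if $\cC$ is.
\end{theorem}

All our learners are uniform algorithms. Their running times are polynomials of large degree depending on $k$. The classes are built for the purpose, so the results do not decide the status of particular classes such as intersections of two halfspaces.

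\subsection{Technical Overview}

\subsubsection{Splitting a Concept}
To bound the threshold dimension of a disjunction from below, Alon et al.~\cite[Theorem 2.2]{ABMS} divide the ones of each threshold function at random between two functions. We extend this idea to any rule $F$ and any concept $c_z$ with name $z$. For each point $x$ we choose a pair $(u^0,u^1)\in F^{-1}(0)\times F^{-1}(1)$, and let the $k$ \emph{pieces} of $c_z$ take the values $u^{c_z(x)}$. Applying $F$ to the pieces gives back $c_z$.

Any rule other than $F$ and $\lnot F$ takes the same value on both members of some pair. Wherever that pair is chosen, the aggregate is constant, regardless of $c_z$. We arrange that this regularity reveals $z$.

\subsubsection{Recovering the Name}
The pair is determined by the interval containing $a_z(x)=\langle w_z,\phi(x)\rangle/\sqrt m$. Here $w_z\in\{\pm1\}^m$ encodes $z$, and $\phi$ is a pseudorandom feature map. An aggregate may combine pieces with different names $z_1,\ldots,z_r$. All we know then is that, for one of the two labels, the vector $(a_{z_1}(x),\ldots,a_{z_r}(x))$ avoids a certain box.

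A Gaussian vector does not avoid any box, so some moments of $\phi(x)$ of constant degree must be biased in a direction $w_{z_j}$. An adversarial distribution can add other biases. However, unless it is concentrated on few points, their total norm is bounded independently of $m$. For large $m$, list decoding therefore recovers some $z_j$. The learner can then evaluate all pieces with that name, and it recurses on the other names.

Finding relevant directions from the moments of one label class is familiar from learning under the Gaussian distribution~\cite{Vem}; the feature map makes it work for arbitrary distributions. Feldman~\cite{Fel} placed a list-decodable encoding of a concept's name inside the concept in order to separate two models of agnostic learning.

\section{Preliminaries}\label{sec:prel}

\subsection{Preliminaries on Efficient Learning}

A class is a sequence indexed by $n$, which we suppress, and its examples have $\poly(n)$ bits. It is \emph{explicit} if each member is $c_z$ for a name $z\in\{0,1\}^s$, $s=\poly(n)$, and one polynomial-time algorithm computes $c_z(x)$ for all $z$ and $x$. Not every string has to name a member. Efficient learners may be randomized, and are defined as follows.

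\begin{itemize}
\item An \emph{online} learner takes time $\poly(n)$ per round. On every fixed sequence labeled by a member of the class, it makes at most $\poly(n)$ mistakes with probability at least $2/3$.
\item A \emph{PAC} learner receives examples from an arbitrary distribution, labeled by a member of the class. In time $\poly(n,1/\alpha)$ it outputs a circuit, whose error is at most $\alpha$ with probability at least $2/3$.
\item A \emph{pure private} or \emph{approximate private} learner is a PAC learner that is $\eps$- or $(\eps,\delta)$-differentially private~\cite{DMNS}, respectively. Its time may also depend polynomially on $1/\eps$ and, in the second case, on $\log(1/\delta)$.
\item An \emph{SQ} learner~\cite{Kea} has the goal of a PAC learner but sees no examples. It asks for expectations of efficiently computable functions $X\times\{0,1\}\to[-1,1]$, and receives them up to a tolerance $1/\poly(n,1/\alpha)$.
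\end{itemize}
Time bounds hold on all inputs; an online learner that exceeds its mistake bound stops updating. A learner is \emph{$\eps$-locally private} if it accesses each example once, through an adaptively chosen $\eps$-differentially private randomizer.

\begin{theorem}[Known Hard Classes]\label{thm:known}
\leavevmode
\begin{enumerate}
\item Parities on $\{0,1\}^n$ have an efficient online learner (Gaussian elimination) and an efficient pure private learner~\cite{KLNRS}. They have no efficient SQ learner~\cite{Kea}, and learning them with error $1/4$ under $1$-local privacy needs $2^{\Omega(n)}$ examples~\cite{BFJKMR,KLNRS}.
\item If one-way functions exist, some explicit class has an efficient pure private learner and no efficient online learner~\cite{Blu,Bun}.
\item Under the cryptographic assumptions of~\cite{BCD}, which are comparable to indistinguishability obfuscation, some explicit class has an efficient online learner and no efficient approximate private learner.
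\item If one-way functions exist, so do pseudorandom functions~\cite{GGM,HILL}. They form an explicit class that is efficiently learnable in none of the models.
\end{enumerate}
\end{theorem}

\paragraph{Combining Learners.}
We use two standard procedures. The Weighted Majority algorithm~\cite{LW}, run on $L$ experts and updated only when it errs, makes at most $3(b+\log L)$ mistakes if some expert makes at most $b$.

\emph{Prefix search} uses statistical queries to find the heavy values of a string that is part of the example. It extends prefixes one bit at a time, estimates their probabilities within $\theta/4$, and keeps those with estimate at least $3\theta/4$. It returns every value of probability at least $\theta$, and only values of probability at least $\theta/2$.

\begin{lemma}\label{lem:combine}
An efficient SQ learner yields efficient PAC, private, and locally private learners. Moreover, the following hold in each of the five models.
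\begin{enumerate}
\item Success probability $1/3$ can be raised to $1-\beta$ at a cost polynomial in $1/\beta$. A union of a constant number of efficiently learnable classes is efficiently learnable.
\item Let $\Lambda$ be a set of strings of length $\poly(n)$. Suppose that one efficient algorithm, given $\lambda\in\Lambda$, learns a class $\cK_\lambda$ over $X$. Consider all $f:\Lambda\times X\to\{0,1\}$ such that $f(\lambda,\cdot)\in\cK_\lambda$ for every $\lambda$, and $f$ is constant outside some $k$ of the \emph{slices} $\{\lambda\}\times X$. This class is efficiently learnable.
\end{enumerate}
\end{lemma}

\begin{proof}
A statistical query can be answered by applying randomized response to a fresh batch of polynomially many examples~\cite{KLNRS}. This proves the first statement. Below, every step uses a fresh batch, so the whole algorithm is private if each step is.

For Item 1, run each given learner $O(\log(1/\beta))$ times. Online, combine the runs by Weighted Majority. In the other models, use accuracy $\alpha/2$, estimate the error of each output within $\alpha/4$, and return the best.

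For Item 2 in the online model, use Weighted Majority on two experts, $y=0$ and $y=1$. Expert $y$ predicts $y$ on a slice until it errs there, and then starts a learner for that slice. It does so for at most $k$ slices. The expert with the correct constant makes polynomially many mistakes, provided that its slice learners succeed, which Item 1 ensures.

In the other models, apply prefix search to $\lambda$ with $\theta=\alpha/(4k)$. On each slice found, learn $f$ with conditional error $\alpha/4$ and failure probability $\theta/20$. On the rest of the domain some constant errs on mass at most $k\theta$, and we choose a constant by estimating both errors within $\alpha/4$. The total error is at most $\alpha$.

It remains to simulate access to a slice of mass at least $\theta/2$. A conditional statistical query is a quotient of two ordinary ones. To obtain $t$ conditional examples, take the first $t$ examples of a large batch that lie in the slice, pad with a fixed example if there are too few, and shuffle. Changing one example of the batch replaces at most one element of the resulting multiset, so privacy is preserved.
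\end{proof}

\subsection{Preliminaries on Polynomials}

For $u\in\{\pm1\}^m$ and $S\subseteq[m]$ let $u^S=\prod_{i\in S}u_i$. We write $g(u)=\sum_S\hat g(S)u^S$. Norms of functions refer to the uniform distribution, and $\|\cdot\|$ is the Euclidean norm of a vector. We need three known facts.

\begin{theorem}[{Hypercontractivity \cite[Theorem 9.21]{OD}}]\label{thm:bonami}
If $g:\{\pm1\}^m\to\R$ has degree at most $D$ and $t\ge2$, then $\|g\|_t\le(t-1)^{D/2}\|g\|_2$.
\end{theorem}

\begin{theorem}[{Density \cite[Chapter 2]{Jan}}]\label{thm:dense}
For $1\le p<\infty$, polynomials are dense in $L^p$ of the standard Gaussian measure on $\R^r$.
\end{theorem}

\begin{theorem}[Polynomial Reconstruction \cite{GS}]\label{thm:GS}
Given $W\subseteq\mathbb F_q^2$ and $s\ge1$, one can list in time $\poly(q,s)$ all polynomials of degree at most $s$ whose graphs contain more than $\sqrt{s|W|}$ points of $W$.
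\end{theorem}

\section{Decoding from a Missing Box}\label{sec:decode}

Let $X=\{0,1\}^\ell$ and let names have $s\ge1$ bits. Set $B=4^k$ and partition $\R$ into the intervals
\[I_1=(-\infty,1],\qquad I_b=(b-1,b]\ \text{ for }1<b<B,\qquad I_B=(B-1,\infty).\]
A \emph{box} is a set $I_{b_1}\times\cdots\times I_{b_r}$ with $1\le r\le k$. We develop three ingredients and combine them in Proposition~\ref{prop:decode}.

\subsection{A Missing Box Biases the Low Moments}

Given $m$ and $D$, let $\Phi(u)=(u^S)_{1\le|S|\le D}\in\{\pm1\}^N$, where $N=\sum_{d=1}^D\binom md$. For $v\in\R^N$ and $T\subseteq[m]$ with $|T|<D$, define $v^{(T)}\in\R^m$ by
\[v^{(T)}_i=\frac{v_{T\cup\{i\}}}{|T|+1}\ \text{ if }i\notin T,\qquad v^{(T)}_i=0\ \text{ if }i\in T.\]
Note that $\sum_T\|v^{(T)}\|^2=\sum_Sv_S^2/|S|\le\|v\|^2$.

\begin{lemma}\label{lem:box}
There are positive integers $C,D$, depending only on $k$, with the following property. Let $m^{-1/2}\le\gamma\le1/C$ and $1\le r\le k$. Let $w_1,\ldots,w_r\in\{\pm1\}^m$ satisfy $|\langle w_j,w_{j'}\rangle|\le\gamma m$ for $j\ne j'$, and put $a(u)=(\langle w_j,u\rangle/\sqrt m)_{j\le r}$. Let $\mu$ be a distribution on $\{\pm1\}^m$ under which $a(u)$ never lies in a certain box. If
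\[\Bigl\|v-\E_\mu\Phi\Bigr\|\le\frac1C\qquad\text{and}\qquad\|v\|\le\frac1{C\gamma},\]
then $|\langle v^{(T)},w_j\rangle|>\gamma\sqrt m\,\|v^{(T)}\|$ for some $T$ and $j$.
\end{lemma}

\begin{proof}
We first find a polynomial $Q$ on $\R^r$ that is nonpositive outside the box and has Gaussian mean $1$. Choose a ball inside the box, with center $p$ and radius $\rho$, and let $Q_0(a)=\rho^2-\|a-p\|^2$. By Theorem~\ref{thm:dense}, there are polynomials $P$ converging in $L^4$ to the indicator of the ball. By H\"older's inequality, the Gaussian mean of $Q_0P^2$ converges to the Gaussian integral of $Q_0$ over the ball, which is positive. So we can take $Q$ to be a positive multiple of some $Q_0P^2$.

Fix such a $Q$ for each of the finitely many boxes, and let $D$ be the largest degree. Constants in $O(\cdot)$ below depend only on these choices, and not on $C$. Put $g(u)=Q(a(u))$, a function of degree at most $D$.

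For uniform $u$, expand a moment $\E[a_{j_1}\cdots a_{j_d}]$ of constant order as a sum over $(i_1,\ldots,i_d)\in[m]^d$. Only tuples in which every index appears an even number of times contribute. Of these, $O(m^{d/2-1})$ have an index appearing more than twice. Hence
\[\E[a_{j_1}\cdots a_{j_d}]=\sum_{\pi}\ \prod_{\{t,t'\}\in\pi}\frac{\langle w_{j_t},w_{j_{t'}}\rangle}{m}+O(1/m),\]
where $\pi$ ranges over the perfect matchings of $[d]$. By Wick's formula, this is the corresponding standard Gaussian moment up to $O(\gamma)$. Therefore $\hat g(\emptyset)=1+O(\gamma)$, and every fixed polynomial in $a(u)$ has $L^2$ norm $O(1)$. Since $g\le0$ on the support of $\mu$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bias}
0\ \ge\ \E_\mu g\ \ge\ 1+\sum_{S\ne\emptyset}\hat g(S)v_S-O(1/C).
\end{equation}

Let $\Delta_ig=\sum_{T\not\ni i}\hat g(T\cup\{i\})u^T$. This is half the difference between the values of $g$ at $u_i=1$ and at $u_i=-1$. Changing $u_i$ moves $a(u)$ by $O(m^{-1/2})$, so Taylor's formula gives
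\[\Delta_ig=\frac1{\sqrt m}\sum_{j=1}^rw_j(i)\,g_j+R_i,\qquad g_j(u)=\frac{\partial Q}{\partial a_j}(a(u)),\qquad|R_i(u)|=O\Bigl(\frac{(1+\|a(u)\|^2)^D}{m}\Bigr).\]
In particular, $\|g_j\|_2=O(1)$ and $\|R_i\|_2=O(1/m)$. Every nonempty $S$ can be written as $T\cup\{i\}$, with $i\notin T$, in $|S|$ ways. Thus
\[\sum_{S\ne\emptyset}\hat g(S)v_S=\sum_{T,i}\widehat{\Delta_ig}(T)\,v^{(T)}_i=\sum_{j,T}\hat g_j(T)\frac{\langle v^{(T)},w_j\rangle}{\sqrt m}+\sum_{T,i}\hat R_i(T)\,v^{(T)}_i.\]
Suppose that the conclusion of the lemma fails. By Cauchy--Schwarz and Parseval, the first sum on the right has absolute value at most $\gamma\|v\|\sum_j\|g_j\|_2$. The second has absolute value at most $(\sum_i\|R_i\|_2^2)^{1/2}\|v\|=O(\|v\|/\sqrt m)$. Both bounds are $O(\gamma\|v\|)=O(1/C)$. Then \eqref{eq:bias} reads $0\ge1-O(1/C)$, which is false for large $C$.
\end{proof}

We now fix the parameters, in this order:
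\begin{equation}\label{eq:param}
K=4(\ell+4)^D+3,\qquad\gamma=\frac1{CK},\qquad q=2^{\lceil\log_2(64s/\gamma^6)\rceil},\qquad m=q^2,\qquad M=N^2.
\end{equation}
All of $K,1/\gamma,q,m,N,M$ are polynomial in $\ell+s$.

\subsection{Encoding the Names}

We use the Reed--Solomon code concatenated with the Hadamard code, whose list decoding is standard (see~\cite{STV}). We need a version for real vectors. For $z\in\{0,1\}^s$ let $P_z(\xi)=\sum_{i=1}^sz_i\xi^{i-1}$ over $\mathbb F_q$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$, with dot product $\cdot$, and define $w_z\in\{\pm1\}^m$ by
\[w_z(\xi,\eta)=(-1)^{P_z(\xi)\cdot\eta},\qquad(\xi,\eta)\in\mathbb F_q^2.\]

\begin{lemma}\label{lem:code}
If $z\ne z'$, then $|\langle w_z,w_{z'}\rangle|\le\gamma m$. Given $y\in\mathbb Q^m$, one can compute in polynomial time a list containing every $z$ with $|\langle y,w_z\rangle|>\gamma\sqrt m\,\|y\|$.
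\end{lemma}

\begin{proof}
We have $\langle w_z,w_{z'}\rangle=q\,|\{\xi:P_z(\xi)=P_{z'}(\xi)\}|\le qs\le\gamma m$.

For the second claim, assume $y\ne0$ and, for the analysis, scale it so that $\|y\|^2=q$. Let $\tilde y(\xi,e)=q^{-1/2}\sum_\eta y(\xi,\eta)(-1)^{e\cdot\eta}$. This transform is orthogonal, so $W=\{(\xi,e):|\tilde y(\xi,e)|\ge\gamma/2\}$ has at most $4q/\gamma^2$ points. Suppose that $z$ satisfies the inequality and that the graph of $P_z$ contains $A$ points of $W$. Then
\[\gamma q<\Bigl|\sum_\xi\tilde y(\xi,P_z(\xi))\Bigr|\le\frac{\gamma q}2+\sqrt{Aq}.\]
Hence $A>\gamma^2q/4\ge\sqrt{s|W|}$, because $q\ge64s/\gamma^6$. Theorem~\ref{thm:GS} lists $P_z$.
\end{proof}

\subsection{The Feature Map}

Let $\{\phi_\sigma\}$ be an efficiently computable family of maps $X\to\{\pm1\}^m$ whose values, for a uniform \emph{seed} $\sigma$ of polynomial length, are uniform and $N$-wise independent. Truncated polynomials of degree less than $N$ over a large enough binary field form such a family.

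Call a distribution $\nu$ on $X$ \emph{diffuse} if every point has mass at most $1/M$. Call $\sigma$ \emph{good} if $\|\E_{x\sim\nu}\Phi(\phi_\sigma(x))\|\le K-1$ for every diffuse $\nu$. It is essential that $K$ does not depend on $m$.

\begin{lemma}\label{lem:seed}
A uniform seed is good with probability at least $1-2^{-N}$.
\end{lemma}

\begin{proof}
Fix a $1/2$-net of the unit sphere of $\R^N$ with at most $5^N$ points. Every vector $v$ then satisfies $\|v\|\le2\max_p\langle p,v\rangle$, where $p$ ranges over the net. For each such $p$, the function $\langle p,\Phi(u)\rangle$ has degree at most $D$ and $L^2$ norm $1$, and is bounded by $\sqrt N$. Let $K_0=2(\ell+4)^D$. By Theorem~\ref{thm:bonami} with $t=\ell+4$ and Markov's inequality, the function exceeds $K_0$ with probability at most $2^{-\ell-4}$.

By $N$-wise independence, the probability that $\langle p,\Phi(\phi_\sigma(x))\rangle>K_0$ for $N$ distinct points $x$ is at most $2^{\ell N}2^{-(\ell+4)N}=16^{-N}$. So, except with probability $(5/16)^N$, this happens for no $p$ in the net. In that case every diffuse $\nu$ satisfies
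\[\Bigl\|\E_{x\sim\nu}\Phi(\phi_\sigma(x))\Bigr\|\le2\Bigl(K_0+\frac{N\sqrt N}{M}\Bigr)\le K-1.\qedhere\]
\end{proof}

Given $\sigma$, let $\cell_z(x)$ be the index $b\in[B]$ with $\langle w_z,\phi_\sigma(x)\rangle/\sqrt m\in I_b$.

\begin{prop}[The Decoder]\label{prop:decode}
There is a polynomial-time algorithm that maps $v\in\mathbb Q^N$ to a list $L(v)$ of names, with the following guarantee. Let $\sigma$ be good, let $z_1,\ldots,z_r$ be distinct names with $1\le r\le k$, and let $b_1,\ldots,b_r\in[B]$. Suppose that a diffuse $\nu$ gives mass zero to
\[\{x:\cell_{z_j}(x)=b_j\text{ for all }j\le r\},\]
and that $\|v-\E_{x\sim\nu}\Phi(\phi_\sigma(x))\|\le1/C$. Then $L(v)$ contains some $z_j$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:code} to each of the polynomially many vectors $v^{(T)}$, and output the union of the lists. Since $\sigma$ is good, $\|v\|\le K=1/(C\gamma)$. By \eqref{eq:param} and Lemma~\ref{lem:code}, the other hypotheses of Lemma~\ref{lem:box} hold for $w_j=w_{z_j}$, with $\mu$ the distribution of $\phi_\sigma(x)$. Hence one of the lists contains some $z_j$.
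\end{proof}

\section{Learning Masked Functions}\label{sec:masked}

Fix an explicit class $\{c_z\}$ over $X$ and a seed $\sigma$. Define $\view_z(x)=(\cell_z(x),c_z(x))\in[B]\times\{0,1\}$. It can be computed in polynomial time from $\sigma$, $z$, and $x$.

\begin{definition}[Masked Function]
A function $f:X\to\{0,1\}$ is \emph{$r$-masked} if
\[f(x)=\Psi(\view_{z_1}(x),\ldots,\view_{z_r}(x))\]
for distinct names $z_1,\ldots,z_r$ and a function $\Psi$ that has a \emph{blind cell} $b_j$ for each $j$. This means that changing the $j$th argument from $(b_j,0)$ to $(b_j,1)$ never changes the value of $\Psi$. Let $\cE_r$ be the class of functions that are $r'$-masked for some $r'\le r$. In particular, $\cE_0$ consists of the constants.
\end{definition}

An $r$-masked function with $r\ge1$ has two properties that follow directly from the definition.
\begin{enumerate}
\item[(P1)] It is constant on $\{x:\cell_{z_j}(x)=b_j\text{ for all }j\}$. Hence one of its two label classes avoids this set.
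\item[(P2)] For every $j$ and $\omega$, it agrees on $\{x:\view_{z_j}(x)=\omega\}$ with an $(r-1)$-masked function.
\end{enumerate}

\begin{prop}\label{prop:masked}
There are efficient online and SQ algorithms that, given a good seed, learn $\cE_k$. Given any seed, they run in polynomial time and learn the constant functions.
\end{prop}

The two algorithms are recursive. The base case $\Online_0$ repeats the last label it has seen.

\begin{algorithm}[ht]
\caption{$\Online_r$, for $r\ge1$}
\begin{enumerate}
\item Start with $S_0=S_1=\emptyset$. On a point of $S_y$, predict $y$. On any other point, predict $0$ if $|S_1|<M$ and $1$ otherwise. After a mistake on $(x,y)$, add $x$ to $S_y$. Continue until $|S_0|=|S_1|=M$.
\item Let $v_y$ be the average of $\Phi(\phi_\sigma(x))$ over $S_y$, and let $L=L(v_0)\cup L(v_1)$.
\item For each $z\in L$, create an expert that runs $2B$ copies of $\Online_{r-1}$ and passes each example $x$ to the copy indexed by $\view_z(x)$. From now on, predict by Weighted Majority over these experts.
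\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Query_r(R,\alpha)$, where $R\subseteq X$ is given by a circuit}
\begin{enumerate}
\item By prefix search, find a set $S$ containing every point of mass at least $\alpha/(2M)$. Find the label of each point of $S$ with one more query.
\item For $y\in\{0,1\}$, estimate $p_y=\Pr[x\in R\setminus S,\ f(x)=y]$ within $\alpha/4$. If the estimate for some $y$ is at most $3\alpha/4$, output the function that is correct on $S$ and equals $1-y$ elsewhere. Otherwise, if $r=0$, output $0$.
\item Let $\nu_y$ be the distribution of $x$ conditioned on $x\in R\setminus S$ and $f(x)=y$. Compute $v_y$ within distance $1/C$ of $\E_{\nu_y}\Phi(\phi_\sigma(x))$, and let $L=L(v_0)\cup L(v_1)$.
\item For each $z\in L$ and each $\omega$, call $\Query_{r-1}(R\cap\{\view_z=\omega\},\alpha/(4B))$. Let $h_z$ be the hypothesis that uses the output of this call on $\{\view_z=\omega\}$.
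\item Estimate each $\Pr[x\in R,\ h_z(x)\ne f(x)]$ within $\alpha/4$, and output the best $h_z$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:masked}]
Both recursions have depth at most $k$ and polynomial branching, so they take polynomial time for every seed. (If $L$ is empty, they predict $0$.) On a constant target, $\Online_r$ makes at most $M$ mistakes and $\Query_r$ stops correctly in Step 2, whatever the seed. Now let $\sigma$ be good.

We show by induction that $\Online_r$ learns $\cE_r$ with a polynomial mistake bound $t_r$, starting with $t_0=1$. Step 1 makes at most $2M$ mistakes. If it ends, then the target $f$ is not constant, and the uniform distributions on $S_0$ and $S_1$ are diffuse. By (P1) and Proposition~\ref{prop:decode}, $L$ contains one of the names $z_j$ of $f$. By (P2), each copy run by the expert $z_j$ sees a sequence labeled by a member of $\cE_{r-1}$. Thus
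\[t_r\le2M+3\bigl(2B\,t_{r-1}+\log|L|\bigr).\]

Next suppose that $f$ agrees on $R$ with a member of $\cE_r$. We show by induction that the output $h$ of $\Query_r(R,\alpha)$ satisfies $\Pr[x\in R,\ h(x)\ne f(x)]\le\alpha$. If an estimate in Step 2 is at most $3\alpha/4$, then the error is $p_y\le\alpha$. This always happens if $f$ is constant on $R$, which covers $r=0$.

Otherwise $p_0,p_1>\alpha/2$. Both $\nu_0$ and $\nu_1$ are then diffuse, and Step 3 needs only inverse polynomial tolerance. By (P1) and Proposition~\ref{prop:decode}, $L$ contains some $z_j$. By (P2) and induction, $h_{z_j}$ errs on mass at most $2B\cdot\alpha/(4B)=\alpha/2$ inside $R$. The selection in Step 5 adds at most $\alpha/2$. Taking $R=X$ and $r=k$ completes the proof.
\end{proof}

\section{Constructing the Classes}\label{sec:construct}

\subsection{The Pieces of a Concept}

Fix a seed $\sigma$, a rule $F\in\cF$, and an explicit class $\cC_F=\{c_z\}$. Let $J(F)$ be the set of inputs on which $F$ depends. Since $B=4^k$, we can fix a surjection $b\mapsto(u^{b,0},u^{b,1})$ from $[B]$ onto $F^{-1}(0)\times F^{-1}(1)$. Define the \emph{pieces} $p_{1,z},\ldots,p_{k,z}:X\to\{0,1\}$ by
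\[\bigl(p_{1,z}(x),\ldots,p_{k,z}(x)\bigr)=u^{\cell_z(x),\,c_z(x)}.\]
Each piece is a function of $\view_z$, and
\begin{equation}\label{eq:rebuild}
F(p_{1,z},\ldots,p_{k,z})=c_z.
\end{equation}

\begin{lemma}\label{lem:pieces}
\leavevmode
\begin{enumerate}
\item If $G'\notin\{F,\lnot F\}$, then $G'(p_{1,z},\ldots,p_{k,z})\in\cE_1$.
\item Let $f$ be a boolean function of at most $k$ pieces. Suppose that for every name $z$ there is $i\in J(F)$ such that $p_{i,z}$ is not among them. Then $f\in\cE_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, suppose that $G'(u)\ne G'(u')$ for all $u\in F^{-1}(0)$ and $u'\in F^{-1}(1)$. Then $G'$ is constant on each of these nonempty sets, with different values, so it is $F$ or $\lnot F$. Hence $G'(u^{b,0})=G'(u^{b,1})$ for some $b$, and this $b$ is a blind cell.

For Item 2, consider a name $z$ that occurs, and let $i$ be as in the statement. Since $F$ depends on input $i$, there is $b$ such that $u^{b,0}$ and $u^{b,1}$ differ only in coordinate $i$. Every piece with name $z$ that occurs in $f$ has the same value on the views $(b,0)$ and $(b,1)$. So $b$ is a blind cell for $z$.
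\end{proof}

\subsection{Proofs of the Main Results}

To make the learners uniform, we place the seed in the example. Let $\Lambda$ be the set of all pairs $(\sigma,F)$, where $\sigma$ is any seed and $F\in\cF$. The domain is $\Lambda\times X$. A piece defined from $\sigma$ and $F$ is \emph{lifted} to this domain by placing it on the slice $(\sigma,F)$ and setting it to $0$ elsewhere. Let
\[\cH_i=\{\mathbf 0,\mathbf 1\}\cup\{\text{the lift of }p_{i,z}\text{ to }(\sigma,F)\ :\ \sigma\text{ good},\ F\in\cF,\ i\in J(F),\ c_z\in\cC_F\}.\]
These classes are explicit. No algorithm below needs to test whether a seed is good.

\begin{proof}[Proof of Theorem~\ref{thm:prescribe}]
Suppose that $F\preceq G$. The inputs that are fixed to obtain $F$ or $\lnot F$ lie outside $J(F)$, and we may fix all the other inputs outside $J(F)$ as well. Use constant functions for these inputs, and the lifted pieces of $c_z$ for the inputs in $J(F)$. By \eqref{eq:rebuild}, there is a bit $e$ such that
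\begin{equation}\label{eq:embed}
\text{for every good $\sigma$ and $c\in\cC_F$, some $f\in G(\cH_1,\ldots,\cH_k)$ equals $c\oplus e$ on the slice $(\sigma,F)$.}
\end{equation}
Given a learner for the aggregate, choose $\sigma$ at random and replace each example $(x,y)$ by $((\sigma,F,x),y\oplus e)$. This map acts on each example separately, so it respects each of the models. By Lemma~\ref{lem:seed}, we learn $\cC_F$ with probability at least $1/3$, and Lemma~\ref{lem:combine} amplifies this probability.

Conversely, suppose that $\cC_F$ is efficiently learnable whenever $F\preceq G$. Let $f=G(h_1,\ldots,h_k)$ with $h_i\in\cH_i$. Outside at most $k$ slices, all the $h_i$ are constant, and so is $f$. On a slice with a bad seed, $f$ is constant too.

On a slice $(\sigma,F)$ with a good seed, each $h_i$ is a constant or a piece $p_{i,z_i}$ with $i\in J(F)$. If no single name is used by all $i\in J(F)$, then $f$ restricts to a member of $\cE_k$, by Item 2 of Lemma~\ref{lem:pieces}. Otherwise it restricts to $G'(p_{1,z},\ldots,p_{k,z})$, where $G'$ is obtained from $G$ by fixing the inputs outside $J(F)$. By Item 1, this function is in $\cE_1$ unless $G'\in\{F,\lnot F\}$. In that last case $F\preceq G$, and the function is $c_z$ or $\lnot c_z$.

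Thus, on every slice $(\sigma,F)$, the restriction of $f$ belongs to
\[\cK_{\sigma,F}=\begin{cases}
\{\mathbf 0,\mathbf 1\}&\text{if $\sigma$ is bad},\\
\cE_k&\text{if $\sigma$ is good and }F\not\preceq G,\\
\cE_k\cup\cC_F\cup\lnot\cC_F&\text{if $\sigma$ is good and }F\preceq G,
\end{cases}\]
where $\cE_k$ is defined from $\sigma$ and $\cC_F$. By Proposition~\ref{prop:masked} and Item 1 of Lemma~\ref{lem:combine}, one efficient algorithm learns $\cK_{\sigma,F}$ given $(\sigma,F)$. Item 2 of that lemma now gives an efficient learner for the aggregate.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:char} and~\ref{thm:local}]
If the classes contain the constants, then the aggregate of a restriction of $G$ is contained in the aggregate of $G$. Negating the output does not affect learnability, and constant rules are always easy. So the set of easy rules is hereditary, in the five models and for local learning.

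Conversely, let $\cG$ be hereditary and let $\cC$ be an explicit class that is hard in the given model. Apply Theorem~\ref{thm:prescribe} with $\cC_F=\{\mathbf 0\}$ for $F\in\cG$ and $\cC_F=\cC$ otherwise. If $G\in\cG$, then every $F\preceq G$ is in $\cG$, so the aggregate is efficiently learnable in all five models. If $G\notin\cG$, then $G$ is not constant, and one of $G,\lnot G$ lies in $\cF\setminus\cG$. So the aggregate is hard.

For Theorem~\ref{thm:local}, let $\cC$ be the parities. For $G\in\cG$, the SQ learner gives a local learner by Lemma~\ref{lem:combine}. For $G\notin\cG$, fix a good seed in \eqref{eq:embed}. A local learner for the aggregate then learns parities from the same number of examples, and Theorem~\ref{thm:known} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $F$ be the member of $\{G,\lnot G\}$ in $\cF$. Let $\cC_F$ be the class in the corresponding item of Theorem~\ref{thm:known}, and assign $\{\mathbf 0\}$ to all other rules. Since $F$ depends on all inputs, $F\preceq G'$ only for $G'\in\{G,\lnot G\}$. Now apply Theorem~\ref{thm:prescribe}, and use \eqref{eq:embed} for the local lower bound.
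\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Put $\cC_F=\cC$ for all $F$. Let $\cH$ consist of the constants and all lifted pieces $p_{i,z}$ with a good seed, $F\in\cF\cap\mathcal B$, $i\in[k]$, and $c_z\in\cC$. If $G\in\mathcal B$, then \eqref{eq:embed} holds for the member $F$ of $\{G,\lnot G\}$ in $\cF$. So a learner for $G(\cH,\ldots,\cH)$ gives one for $\cC$.

For the other direction, restrict $G(h_1,\ldots,h_k)$ to a slice $(\sigma,F)$ on which some piece occurs. Unless $h_1,\ldots,h_k$ are all $k$ pieces of a single name, the restriction is in $\cE_k$ by Item 2 of Lemma~\ref{lem:pieces}. If they are, it equals $G'(p_{1,z},\ldots,p_{k,z})$, where $G'$ is $G$ with its inputs permuted. By Item 1, this is in $\cE_1$ unless $G'\in\{F,\lnot F\}$. That can happen only if $G\in\mathcal B$, and the function is then $c_z$ or $\lnot c_z$. As before, Proposition~\ref{prop:masked} and Lemma~\ref{lem:combine} give the learner.
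\end{proof}

\end{document}
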